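\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,stmaryrd}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\then}{\triangleright}

\title{Kripke-Lewis models for all belief sets of a finite language: lower bounds and a classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bonanno represents update and revision of a fixed belief set by belief in conditionals in a Kripke-Lewis model. We determine the cost of removing the restriction to a fixed belief set. Take a finite language with $N$ worlds and add any set of universal postulates to the update axioms. Consider the models in which every consistent belief set occurs and the axioms and postulates hold at every state. We count their doxastically possible states, identifying those that satisfy the same Boolean formulas and the same unnested conditionals. If such models exist in every finite language, then the least possible count is $N$, $2N-O(1)$, $\Theta(N^2)$ or $2^{(1+o(1))N}$. All four rates occur, and for finitely many postulates one can decide which applies. Disjunctive rationality is quadratic, while AGM revision costs $(1+o(1))\,2^N\sqrt{N/(2\pi)}$. We also find the boundary of G\"ardenfors' triviality theorem above the update axioms: exactly three maximal sets of universal postulates are compatible with monotonicity in arbitrarily large finite languages.
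\end{abstract}

\section{Introduction}

Belief revision, as axiomatized by Alchourr\'on, G\"ardenfors and Makinson (AGM) in \cite{AGM85}, and belief update, as axiomatized by Katsuno and Mendelzon (KM) in \cite{KM91}, are hard to tell apart as long as the initial belief set $K$ is held fixed. This was observed by Peppas et al.\ \cite{Pep96}. Bonanno \cite{Bon23} supports the observation with a single semantics for both notions, in which $\psi$ is accepted after the input $\phi$ when the agent initially believes the conditional ``if $\phi$ then $\psi$''. The selection function in his construction is made to measure for $K$. Once $K$ varies, update and revision separate. One selection function on the worlds updates all belief sets, but by G\"ardenfors' triviality theorem \cite{Gar86} none revises them all.

A Kripke-Lewis model can get around this obstacle, since states that agree on all Boolean formulas may disagree on conditionals. We ask how much disagreement is needed. Say that two states have the same \emph{type} if they agree on Boolean formulas and on unnested conditionals. Fix a finite language with $N$ worlds, and a set $\Gamma$ of universal postulates to be added to the update axioms. Let $\rho_\Gamma(N)$ be the least number of doxastically possible types in a model that contains every consistent belief set and satisfies the axioms and $\Gamma$ at every state. We show that, unless such models cease to exist for large $N$, this number is
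\[
N,\qquad 2N-O(1),\qquad \Theta(N^2)\qquad\text{or}\qquad 2^{(1+o(1))N}.
\]
Informally, beyond the Boolean facts a conditional has to depend on nothing, on one bit, on one doxastically possible world, or on almost as much information as the entire belief set contains. No set of universal postulates, finite or infinite, gives an intermediate rate. The rate is found by testing $\Gamma$ on nineteen explicit families of update functions. Three of these families account for all the sets $\Gamma$ that are compatible, in large finite languages, with the monotonicity principle behind G\"ardenfors' theorem.

Section \ref{S:functions} defines postulates and the nineteen families, and Section \ref{S:semantics} recalls the semantics and states the classification. The upper bounds are in Section \ref{S:upper} and the lower bounds in Section \ref{S:lower}. Section \ref{S:compare} applies the classification to postulates between update and revision and shows that its exponential bound is sharp. Earlier work is discussed in Section \ref{S:literature}, and Section \ref{S:conclusion} contains closing remarks.

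\section{Belief change functions}
\label{S:functions}

Let $\Phi_0$ be the set of Boolean formulas over $n\ge1$ atoms, and let $W$ be the set of truth assignments, or \emph{worlds}. Throughout, $N=|W|=2^n$ and $[k]=\{1,\dots,k\}$. We write $\sem\phi$ and $\sem K$ for the sets of worlds that satisfy $\phi$ and $K$. A \emph{belief set} is a consistent, deductively closed $K\subseteq\Phi_0$.

\subsection{Update functions and postulates}

\begin{definition}
An \emph{update function} based on a belief set $K$ assigns a set $K\circ\phi\subseteq\Phi_0$ to each $\phi\in\Phi_0$, subject to the following axioms.
\begin{enumerate}[label=$(K\diamond\arabic*)$,start=0,leftmargin=5em,itemsep=0pt]
\item $K\circ\phi$ is deductively closed.
\item $\phi\in K\circ\phi$.
\item $K\circ\phi=K$ whenever $\phi\in K$.
\item $K\circ\phi$ is consistent exactly when $\phi$ is.
\item $K\circ\phi=K\circ\psi$ whenever $\phi$ and $\psi$ are equivalent.
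\item $K\circ(\phi\wedge\psi)\subseteq Cn((K\circ\phi)\cup\{\psi\})$.
\item $K\circ\phi=K\circ\psi$ whenever $\psi\in K\circ\phi$ and $\phi\in K\circ\psi$.
\end{enumerate}
\end{definition}

This is the notion used in \cite{Bon23}. The further axiom $(K\diamond7)$ listed there follows from condition (H) below.

\begin{definition}
A \emph{(universal) postulate} is a statement ``for all $\phi_1,\dots,\phi_p$, $\Theta$'', where $\Theta$ is a Boolean combination of assertions
\[
\alpha\text{ is a tautology},\qquad \alpha\in K,\qquad \beta\in K\circ\alpha,
\]
in which $\alpha$ and $\beta$ are Boolean combinations of the variables $\phi_1,\dots,\phi_p$. For a set $\Gamma$ of postulates, a \emph{$\Gamma$-function} is an update function that satisfies $\Gamma$.
\end{definition}

An inclusion between sets of formulas in the conclusion of an axiom is expressed with one more variable. Hence the axioms above and the eight AGM axioms are postulates. One of the latter is Preservation:
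\begin{equation}
\tag{$K\ast4$}
\text{if }\neg\phi\notin K\text{ then }K\subseteq K\circ\phi.
\end{equation}

\subsection{Choice functions}

A \emph{choice function} on a finite nonempty set $\Omega$ is a map $C:2^\Omega\to2^\Omega$ with $C(E)\subseteq E$. It is \emph{decisive} if $C(E)\ne\varnothing$ for all $E\ne\varnothing$. It is \emph{path independent} if, for all $F\subseteq E$,
\begin{align}
&C(E)\cap F\subseteq C(F),\tag{H}\\
&\text{if }C(E)\subseteq F\text{ then }C(F)=C(E).\tag{O}
\end{align}
We write $C\le C'$ if $C(E)\subseteq C'(E)$ for all $E$. Pointwise unions of path independent functions are path independent. A \emph{ranked} function selects the minimal elements for some total preorder. Ranked functions are decisive and path independent.

Under the correspondence $C(\sem\phi)=\sem{K\circ\phi}$, the update functions based on $K$ are exactly the decisive, path independent functions on $W$ with $C(W)=\sem K$. Indeed, $(K\diamond5)$ is (H), and (O) is a special case of $(K\diamond6)$. Conversely, if $C(E)\subseteq F$ and $C(F)\subseteq E$, then (O) gives $C(E)=C(E\cap F)=C(F)$. Given (O), axiom $(K\diamond2)$ says that $C(W)=\sem K$.

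Accordingly, we call every decisive, path independent $C$ on any finite nonempty set $\Omega$ an update function, and we call $A=C(\Omega)$ its \emph{base}. Postulates apply to $C$ with their variables ranging over subsets of $\Omega$. The three assertions are read as $\alpha=\Omega$, $A\subseteq\alpha$ and $C(\alpha)\subseteq\beta$. As is well known, ranked functions satisfy the AGM axioms.

The \emph{quotient} of a choice function $C$ by a surjection $\lambda:\Omega\to\Omega'$ is the choice function $E\mapsto\lambda(C(\lambda^{-1}E))$ on $\Omega'$.

\begin{lemma}
\label{L:quotient}
Quotients preserve decisiveness, path independence and the relation $\le$. Quotients of $\Gamma$-functions are $\Gamma$-functions. If an update function violates a postulate with $p$ variables, then so does one of its quotients on at most $2^p$ points.
\end{lemma}
\begin{proof}
For the first claim, apply each property to preimages. The map $\lambda^{-1}$ is an injective Boolean homomorphism, and $\lambda(C(\lambda^{-1}E))\subseteq F$ if and only if $C(\lambda^{-1}E)\subseteq\lambda^{-1}F$. So an instance of a postulate holds in the quotient exactly when its preimage holds in $C$. This gives the second claim. For the third, collapse the cells of the partition generated by the $p$ sets of a violated instance.
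\end{proof}

\subsection{Nineteen patterns}

On a finite linearly ordered set with least element $o$ define, for $E\neq\varnothing$,
\[
G_0(E)=\varnothing,\quad G_1(E)=\{\min E\},\quad
G_2(E)=\begin{cases}\{o\}&\text{if }o\in E,\\ E&\text{otherwise,}\end{cases}\quad G_3(E)=E.
\]
Then $G_0\le G_1\le G_2\le G_3$, and the last three functions are ranked.

\begin{definition}
\label{D:pattern}
Let $0\le i\le j\le l\le3$ and $l\ge1$. The \emph{pattern} $(i,j,l)$ is the class of all choice functions obtained as follows. Take a finite linearly ordered set, a nonempty subset $A$ and a point $h\in A$, and put
\begin{equation}
\label{E:pattern}
C(E)=(A\cap E)\ \cup\
\begin{cases}
\varnothing&\text{if }A\subseteq E,\\
G_i(E)&\text{if }h\in E\text{ and }A\nsubseteq E,\\
G_j(E)&\text{if }h\notin E\text{ and }A\cap E\ne\varnothing,\\
G_l(E)&\text{if }A\cap E=\varnothing.
\end{cases}
\end{equation}
A set of postulates is \emph{valid} on a pattern if every member of the pattern satisfies it.
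\end{definition}

There are nineteen patterns. We shall see in Section \ref{S:upper} that \eqref{E:pattern} defines an update function with base $A$.

\begin{remark}
\label{R:closed}
A quotient of $G_q$ is again $G_q$, when the fibres are ordered by their least elements. It follows that each pattern is closed under quotients, with $A$ and $h$ replaced by their images. By Lemma \ref{L:quotient}, a postulate with $p$ variables is valid on a pattern if and only if it holds for the members on at most $2^p$ points.
\end{remark}

\section{Semantics: Kripke-Lewis models and types}
\label{S:semantics}

Following \cite{Bon23}, a \emph{model} consists of a set $S$ of states, a map $v:S\to W$ that gives the valuation, a nonempty set $\mathcal B(s)\subseteq S$ for each state $s$, and a selection function $f$. For each state $s$ and nonempty $F\subseteq S$, the set $f(s,F)$ is a nonempty subset of $F$, and it contains $s$ if $s\in F$. A state is \emph{doxastically possible} if it belongs to some $\mathcal B(s)$. Writing $\Vert\phi\Vert=v^{-1}\sem\phi$, the beliefs at $s$ are $K_s=\{\phi:\mathcal B(s)\subseteq\Vert\phi\Vert\}$. For $\Vert\phi\Vert\ne\varnothing$ they change according to the rule
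\begin{equation}
\tag{RI}
\psi\in K_s\circ\phi\iff f(t,\Vert\phi\Vert)\subseteq\Vert\psi\Vert\ \text{ for all }t\in\mathcal B(s).
\end{equation}

Call a model \emph{full} if every belief set is $K_s$ for some $s$. In a full model $v$ is onto, so (RI) covers all consistent inputs. For inconsistent $\phi$ put $K_s\circ\phi=\Phi_0$.

\begin{definition}
The \emph{type} of a state $t$ of a full model is the pair $(v(t),g_t)$, where $g_t$ is the choice function on $W$ with $g_t(E)=v(f(t,v^{-1}E))$ for $E\ne\varnothing$. A \emph{$\Gamma$-model} is a full model in which (RI) gives a $\Gamma$-function at every state. We denote by $\rho_\Gamma(N)$ the least number of types of doxastically possible states in a $\Gamma$-model. If there is no $\Gamma$-model, then $\rho_\Gamma(N)=\infty$.
\end{definition}

The conditional ``if $\phi$ then $\psi$'' holds at $t$ when $g_t(\sem\phi)\subseteq\sem\psi$. Thus a type records precisely which Boolean formulas and which conditionals between Boolean formulas are true. Every type $(w,g)$ has $g$ decisive and $w\in g(W)$. The belief set at $s$ and the choice function $C$ that (RI) gives at $s$ satisfy
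\begin{equation}
\label{E:union}
\sem{K_s}=v(\mathcal B(s)),\qquad C(E)=\bigcup_{t\in\mathcal B(s)}g_t(E).
\end{equation}
In particular $\rho_\Gamma(N)\ge N$. The following is our main result. The implied constants depend only on $\Gamma$.

\begin{proposition}
\label{P:main}
Let $\Gamma$ be any set of universal postulates, and take the first of the following cases that applies.
\begin{enumerate}[label=(\Roman*)]
\item $\Gamma$ is valid on a pattern with $i=j=l$. Then $\rho_\Gamma(N)=N$.
\item $\Gamma$ is valid on a pattern with $0<i<j=l$. Then $2N-O(1)\le\rho_\Gamma(N)\le2N$.
\item $\Gamma$ is valid on a pattern with $0=i<j=l$. Then $cN^2\le\rho_\Gamma(N)\le N(N+1)/2$ for some $c>0$.
\item $\Gamma$ is valid on a pattern with $j<l$. Then, for some $\varepsilon>0$,
\[2^{N-O(N^{1-\varepsilon})}\le\rho_\Gamma(N)\le3N2^{N-1}.\]
\item $\Gamma$ is valid on no pattern. Then $\rho_\Gamma(N)=\infty$ for all large $N$.
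\end{enumerate}
For finite $\Gamma$, the case can be computed from $\Gamma$.
\end{proposition}

\section{Counting types. Part 1: Upper bounds}
\label{S:upper}

For a set $D$ and a choice function $G$, let $D\then G$ select $E\cap D$ from $E$ if this set is nonempty, and $G(E)$ otherwise. The operation associates to the right. If $G$ is ranked, so is $D\then G$. A \emph{Lewis type at $w$} is a pair $(w,\{w\}\then G)$ with $G$ ranked. We name it by its second component.

\begin{lemma}
\label{L:model}
For each nonempty $A\subseteq W$ let $T_A$ be a set of Lewis types whose worlds are exactly the members of $A$. Then the union $C^A$ of the functions in $T_A$ is an update function with base $A$. There is a full model whose set of types is $\bigcup_AT_A$ and in which (RI) gives exactly the functions $C^A$.
\end{lemma}
\begin{proof}
The function $C^A$ is a union of ranked functions, and $C^A(W)=A$. Take as states the triples $t=(A,w,g)$ with $(w,g)\in T_A$. Put $v(t)=w$, and let $\mathcal B(t)$ consist of the states with first component $A$. Let $f(t,F)=\{t\}$ if $t\in F$, and $f(t,F)=F\cap v^{-1}(g(v(F)))$ otherwise. Then $t$ has type $(w,g)$, and the claim follows from \eqref{E:union}.
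\end{proof}

\begin{proof}[Proof of the upper bounds in Proposition \ref{P:main}]
Let $\Gamma$ be valid on $(i,j,l)$ and fix a linear order on $W$. Given $A$ and $h\in A$, consider three kinds of Lewis types, with $w$ ranging over $A$:
\[
\{w\}\then G_i\ \ (\text{if }i>0),\qquad
\{w\}\then\{h\}\then G_j\ \ (\text{if }j>0),\qquad
\{w\}\then A\then G_l.
\]
Each kind selects all of $A\cap E$ from $E$. The first adds $G_i(E)$ when $A\nsubseteq E$, the second adds $G_j(E)$ when $h\notin E$, and the third adds $G_l(E)$ when $A\cap E=\varnothing$. Nothing else is selected. Since $G_i\le G_j\le G_l$, the union is \eqref{E:pattern}. This computation works on any finite ordered set, so all members of all patterns are update functions.

Apply Lemma \ref{L:model} with $h=\min A$. There are $N2^{N-1}$ pairs $(w,A)$ with $w\in A$, which gives (IV). If $j=l$, the third kind can be dropped. If moreover $i=0$, there remains one type for each pair $h\le w$, which gives (III). If $j=l$ and $i>0$, the second kind is needed only for $w=h$, which gives (II). If $i=j=l$, the first kind suffices, which gives (I).
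\end{proof}

\begin{remark}
In these models $\mathcal B$ is an equivalence relation, and $f(t,\cdot)$ comes from a total preorder in which $t$ alone is least. At a complete belief set the function given by (RI) is ranked, so the strong update axiom $(K\diamond9)$ of \cite{Bon23} holds as well. The lower bounds assume none of this. Proposition \ref{P:main} therefore remains true if any of these requirements is imposed on $\Gamma$-models.
\end{remark}

\section{Counting types. Part 2: Lower bounds}
\label{S:lower}

We show that a model with few types contains update functions whose quotients fill a whole pattern of the corresponding kind. The following notion links the two.

\begin{definition}
Let $C$ be an update function on $\Omega$ with base $A$, and let $k,z\ge1$. A \emph{$(k,z)$-configuration} in $C$ consists of a set $Y\subseteq\Omega\setminus A$, a surjective colouring $\pi:Y\to[k]$, and a set $Z\subseteq A$ with $|Z|\ge z$. Put $X=\Omega\setminus Y$. For $P\subseteq X$ define a choice function on $[k]$ by
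\[
C_P(E)=\pi\big(C(P\cup\pi^{-1}E)\cap Y\big).
\]
\end{definition}

Thus $C_P$ tells which colours are selected when the points of $P$ are also available. Applying (H) and (O) to the sets $P\cup\pi^{-1}E$ shows that $C_P$ is path independent. Moreover $C_\varnothing$ is decisive, $C_X=G_0$ by (O), and by (H)
\begin{equation}
\label{E:antitone}
P\subseteq P'\quad\text{implies}\quad C_{P'}\le C_P.
\end{equation}
We consider three conditions on a configuration:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $C_Z=C_\varnothing$;
\item $C_{X\setminus\{a\}}$ is decisive for every $a\in Z$;
\item $C_{X\setminus\{a\}}=C_\varnothing$ for every $a\in Z$.
\end{enumerate}
The next three lemmas are proved in the appendix.

\begin{lemma}
\label{L:normal}
Suppose that for all $k,z$ some $\Gamma$-function has a $(k,z)$-configuration. Then $\Gamma$ is valid on some pattern $(i,j,l)$. If the configurations can be chosen to satisfy (a), one can take $j=l$. If they can be chosen to satisfy (a) and (b), one can take $i>0$ and $j=l$. If they can be chosen to satisfy (c), one can take $i=j=l$.
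\end{lemma}

\begin{lemma}
\label{L:monotone}
For all $k,z$ there is a number $u$ with the following property. Let $U\subseteq W$ with $|U|\ge u$. For each nonempty $A\subseteq U$ let $C^A$ be a $\Gamma$-function on $W$ with base $A$, and suppose that $C^B\le C^A$ whenever $B\subseteq A$. Then some $\Gamma$-function has a $(k,z)$-configuration satisfying (c).
\end{lemma}

\begin{lemma}
\label{L:count}
Fix $k$ and $z$.
\begin{enumerate}[label=(\Alph*)]
\item If no $\Gamma$-function has a $(k,z)$-configuration satisfying (a), then $\log_2\rho_\Gamma(N)\ge N-O(N^{z/(z+1)}\log N)$.
\item If no $\Gamma$-function has a $(k,z)$-configuration satisfying (a) and (b), then $\rho_\Gamma(N)\ge cN^2$ for some $c>0$.
\end{enumerate}
\end{lemma}

\begin{proof}[End of the proof of Proposition \ref{P:main}]
In case (I) the lower bound $N$ has already been noted.

In case (II), Lemma \ref{L:normal} gives $k,z$ such that no $\Gamma$-function has a $(k,z)$-configuration satisfying (c). Given a $\Gamma$-model, let $U$ be the set of worlds $w$ that carry just one doxastically possible type $(w,g_w)$. By \eqref{E:union}, for nonempty $A\subseteq U$ the function $C^A=\bigcup_{w\in A}g_w$ is a $\Gamma$-function with base $A$. Lemma \ref{L:monotone} gives $|U|<u$, so there are more than $2N-u$ types.

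In cases (III) and (IV), Lemma \ref{L:normal} provides $k,z$ that satisfy the hypotheses of Lemma \ref{L:count}(B) and \ref{L:count}(A), respectively.

In case (V), there are $k,z$ such that no $\Gamma$-function has any $(k,z)$-configuration. For $N\ge k+z$, no $\Gamma$-function on $W$ then has a base of size $z$, so there is no $\Gamma$-model.

Computability follows from Remark \ref{R:closed}.
\end{proof}

\section{Comparing postulates between update and revision}
\label{S:compare}

An \emph{operator} assigns to every belief set $K$ an update function based on $K$. It \emph{satisfies $\Gamma$} if all these functions do. It is \emph{monotone} if $K\subseteq K'$ implies $K\circ\phi\subseteq K'\circ\phi$. Monotonicity is the consequence of the Ramsey test that G\"ardenfors showed to conflict with Preservation. It also follows from the KM \emph{disjunction rule}, which in our notation reads $C^A=\bigcup_{w\in A}C^{\{w\}}$.

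\begin{corollary}
\label{C:three}
For any set $\Gamma$ of universal postulates the following are equivalent.
\begin{enumerate}[label=(\Alph*),itemsep=0pt]
\item For infinitely many $n$, some monotone operator satisfies $\Gamma$.
\item For every $n$, some operator satisfies $\Gamma$ and the disjunction rule.
\item $\Gamma$ is valid on $(1,1,1)$, on $(2,2,2)$ or on $(3,3,3)$.
\end{enumerate}
There are exactly three maximal sets $\Gamma$ with these properties.
\end{corollary}
\begin{proof}
(B) implies (A). Lemma \ref{L:monotone} with $U=W$ and Lemma \ref{L:normal} show that (A) implies (C). The operator $C^A=\bigcup_{w\in A}(\{w\}\then G_l)$ shows that (C) implies (B).

It remains to show that the three sets of valid postulates are incomparable. Let $C$ be any member of $(l,l,l)$ on five points with a base of size two. Then $C$ is single-valued on the nonempty sets disjoint from its base exactly when $l=1$. Also, $C(\Omega\setminus\{a\})=\Omega\setminus\{a\}$ for both base points $a$ exactly when $l=3$. So $C$ belongs to neither of the other two patterns. The statement ``$C$ is not a quotient'' is a postulate, with five variables standing for the fibres. It fails on $(l,l,l)$, and it is valid on the other two patterns by Remark \ref{R:closed}.
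\end{proof}

Next we show that no case of Proposition \ref{P:main} is empty. Consider the following postulates, the last of which is disjunctive rationality.
\begin{align}
&\text{If }\neg\phi\in K\text{ then }K\circ\phi=Cn(\phi).\tag{F}\\
&\text{If }\chi\in K\text{ then }\chi\vee\psi\text{ or }\chi\vee\neg\psi\text{ is in }(K\circ\phi)\cup(K\circ\neg\phi).\tag{S}\\
&K\circ(\phi\vee\psi)\subseteq(K\circ\phi)\cup(K\circ\psi).\tag{DR}
\end{align}

\begin{proposition}
The empty set of postulates falls under case (I), the pair (F), (S) under (II), (DR) under (III), Preservation under (IV), and the postulate ``$\phi\in K$ or $\neg\phi\in K$'' under (V).
\end{proposition}
\begin{proof}
The first and last claims are immediate.

(F) is valid exactly on the patterns with $l=3$. (S) is valid on $(1,3,3)$, because whichever of $\phi,\neg\phi$ contains $h$ selects at most one point outside $A$. To refute (S) on $(3,3,3)$, let $\phi$ split $A$, let $\chi=A$, and let all four combinations of $\phi$ and $\psi$ occur outside $A$.

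In the pattern $(0,3,3)$ we have $C(E)=A\cap E\subseteq C(E\cup F)$ if $h\in E$, and symmetrically if $h\in F$. If $h\notin E\cup F$ then $C(E\cup F)=E\cup F$. So (DR) is valid on this pattern. If $i>0$, take $\Omega=[4]$ and $A=\{3,4\}$. The inputs $\{1,3\}$ and $\{2,4\}$ each select a point outside $A$, whereas their union selects $A$. So (DR) fails.

Preservation is valid on $(0,0,3)$. If $j>0$, it fails for $\Omega=[3]$, $A=\{2,3\}$, $h=2$ and the input $\{1,3\}$. In particular it fails on every pattern with $j=l$.
\end{proof}

For the AGM axioms the exponential rate can be determined asymptotically.

\begin{proposition}
\label{P:AGM}
If $\Gamma$ is the set of AGM axioms, then
\[
\frac N2\binom N{N/2}\ \le\ \rho_\Gamma(N)\ \le\ \frac N2\binom N{N/2}+2^{N-1}.
\]
Hence $\rho_\Gamma(N)=(1+o(1))\,2^N\sqrt{N/(2\pi)}$.
\end{proposition}
\begin{proof}
For each type $(w,g)$ of a $\Gamma$-model fix an enumeration $x_1,\dots,x_N$ of $W$ with $x_q\in g(W\setminus\{x_1,\dots,x_{q-1}\})$. Suppose that the type occurs in $\mathcal B(s)$ and that $A=\sem{K_s}$. By Preservation and \eqref{E:union}, the first $|A|$ terms are the members of $A$. So a type serves at most one $A$ of size $N/2$. Each such $A$ needs at least $N/2$ types, which gives the lower bound.

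By \cite{BTK51}, $2^W$ can be partitioned into $\binom N{N/2}$ chains $A_1\subset\dots\subset A_p$ with consecutive sizes and $|A_1|+|A_p|=N$. For the member $A_q$ of such a chain use the Lewis types
\[
\{w\}\then A_1\then\dots\then A_p\then G_3\qquad(w\in A_q).
\]
Their union is the ranked function $A_q\then\dots\then A_p\then G_3$. The whole chain uses $|A_p|=(N+p-1)/2$ types, and the lengths $p$ add up to $2^N$. Lemma \ref{L:model} gives the upper bound. The last claim follows from Stirling's formula.
\end{proof}

One might now expect every set of postulates in case (IV) to need $2^N$ types up to a polynomial factor. This is false. The error term $N^{1-\varepsilon}$ is needed, and $\varepsilon$ has to depend on $\Gamma$.

\begin{proposition}
\label{P:sharp}
For every $\varepsilon>0$ there is a finite $\Gamma$ in case (IV) such that $\rho_\Gamma(N)\le2^{N-N^{1-\varepsilon}}$ for all large $N$.
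\end{proposition}
\begin{proof}
Fix an integer $p\ge3$ with $2/p<\varepsilon$. Let $\Gamma$ consist of (F) and the condition
\begin{equation}
\label{E:few}
|A\cap E|\ge p\quad\text{implies}\quad|C(E)\setminus A|\le p.
\end{equation}
This is a postulate. It denies that there are formulas $\phi$ and $\chi\in K$, pairwise incompatible $\alpha_1,\dots,\alpha_p$ with every $\neg(\phi\wedge\alpha_q)\notin K$, and pairwise incompatible $\beta_0,\dots,\beta_p$ with every $\chi\vee\neg\beta_q\notin K\circ\phi$. Postulate (F) forces $l=3$, and \eqref{E:few} fails on $(i,3,3)$ for $E=\Omega\setminus\{h\}$ when $A$ and $\Omega\setminus A$ are large. So cases (I)--(III) do not apply.

Let $d=\lfloor N^{1-2/p}\rfloor$. There are $d$-element sets $R_y\subseteq W$, for $y\in W$, such that no $p$-element set is contained in $R_y$ for $p$ different $y$. Indeed, for independent uniform choices the expected number of violations is at most $\binom Np^2(d/N)^{p^2}<1$. Let $T_A$ consist of the Lewis types
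\[
\{w\}\then(A\setminus R_y)\then\{y\}\then G_1\qquad(w\in A,\ y\in W).
\]
If $A\cap E=\varnothing$, every $y\in E$ is selected, so (F) holds. A world $y\notin A$ other than $\min E$ is selected only if $A\cap E\subseteq R_y$, so \eqref{E:few} holds. Lemma \ref{L:model} gives a $\Gamma$-model with at most $N^22^{N-d}$ types. This excludes case (V) and proves the bound.
\end{proof}

\section{Related literature}
\label{S:literature}

The models and the rule (RI) are Bonanno's \cite{Bon23}. His results, like those of Peppas et al.\ \cite{Pep96}, compare update and revision at one belief set at a time. We have used his definitions but not his representation results.

The closest earlier lower bound is G\"ardenfors' theorem \cite{Gar86}, with variants in \cite{Gar87}. In our terms, his argument shows that $\rho_\Gamma(N)>N$ for $N\ge4$ when $\Gamma$ contains Preservation. It needs only a small part of the update axioms, whereas Corollary \ref{C:three} assumes all of them and in return covers every set of universal postulates. That update is compatible with the Ramsey test is due to Grahne \cite{Gra98}. Leitgeb \cite{Lei10} classifies the ways of escaping the theorem. The escape measured here lets conditionals depend on the belief state. It was developed by Lindstr\"om \cite{Lin96} and, for probabilities, by van Fraassen \cite{vF76}. We know of no earlier classification of the amount of dependence required.

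Tur\'an and Yaggie \cite{TY14} also reason about all postulates at once. They use a more expressive notion of postulate, and their aim is to show that a class of revision operators cannot be characterized. Booth and Varzinczak \cite{BV26} characterize revision under (DR) by interval orders. Freund and Lehmann \cite{FL02} study revision in which one ranking handles the inputs that contradict any belief set, as happens in our patterns $(0,0,l)$.

Several tools come from elsewhere. The description of path independence by (H) and (O) is due to Aizerman and Malishevski \cite{AM81}. The layers used in the appendix resemble the ranks of Lehmann and Magidor \cite{LM92}. The count of initial segments in Proposition \ref{P:AGM} is close to a lower bound for min-wise independent permutations \cite{BCFM00}. The proof of Lemma \ref{L:count} uses the double counting of K\H{o}v\'ari, S\'os and Tur\'an \cite{KST54} and the sunflower lemma \cite{ER60}. The sets $R_y$ in Proposition \ref{P:sharp} are the standard random construction for the problem studied in \cite{KST54}.

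\section{Conclusion}
\label{S:conclusion}

Over a finite language, a single Kripke-Lewis model can update all belief sets with $N$ types, but it needs about $2^N\sqrt{N/(2\pi)}$ types to revise them all. Among extensions of the update axioms by universal postulates, the only rates between $N$ and $2^{(1+o(1))N}$ are $2N-O(1)$ and $\Theta(N^2)$. The proof relies on path independence, on closure under quotients, and on the nonemptiness of the selected sets. We do not know which rates occur if $(K\diamond6)$ is dropped or if postulates may contain existential quantifiers.

\appendix
\section{Proofs of Lemmas \ref{L:normal}, \ref{L:monotone} and \ref{L:count}}

We begin with two auxiliary facts.

\begin{lemma}
\label{L:split}
Let $\mu$ be an order-preserving map from the nonempty subsets of $Z$ to a partially ordered set with $d$ elements, and let $|Z|\ge m^d$. Then there are disjoint nonempty sets $Z_1,\dots,Z_m\subseteq Z$ such that $\mu$ is constant on their nonempty unions.
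\end{lemma}
\begin{proof}
Start with a set of size $m^d$ and split it into $m$ equal parts. If some part has a smaller value than the whole, pass to that part and repeat. This happens at most $d-1$ times. We stop at a set whose $m$ nonempty parts all have the same value as the set itself. Every nonempty union of parts then has that value.
\end{proof}

The \emph{layers} of an update function $C$ on $\Omega$ are $L_1=C(\Omega)$ and $L_{q+1}=C(\Omega\setminus(L_1\cup\dots\cup L_q))$. They are nonempty until $\Omega$ is exhausted. If $E$ misses $L_1,\dots,L_{q-1}$, then (H) gives $E\cap L_q\subseteq C(E)$. If moreover $L_q\subseteq E$, then (O) gives $C(E)=L_q$.

\begin{lemma}
\label{L:three}
Every update function on at least $m^2$ points has a quotient on $[m]$ equal to $G_1$, $G_2$ or $G_3$.
\end{lemma}
\begin{proof}
Suppose that each of the first $m$ layers has fewer than $m$ elements. Then these layers are nonempty. Send every layer $L_q$ to $\min(q,m)$. The preimage of a set with least element $q$ contains $L_q$ and misses the earlier layers, so the quotient is $G_1$.

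Otherwise some $L_q$ has at least $m$ elements. Map it onto $[m]$ and send all other points to $1$. If $q=1$, the quotient is $G_3$. Let $q>1$. If $1\in E$, the preimage of $E$ contains $L_1$, and $L_1$ is selected from it. If $1\notin E$, the preimage lies in $L_q$ and all of it is selected. So the quotient is $G_2$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{L:normal}}]
Fix $m\ge3$, put $k=3m^8$, and take a $(k,z)$-configuration in a $\Gamma$-function $C$, with $z$ large in terms of $m$. We find a pattern all of whose members on $[m]$ are quotients of $C$.

\emph{Step 1: three functions on the colours.} By \eqref{E:antitone}, the map $D\mapsto(C_{X\setminus D},C_D)$ on subsets of $Z$ is order-preserving if the second coordinate is ordered in reverse. Lemma \ref{L:split} gives disjoint nonempty sets $Z_1,\dots,Z_m\subseteq Z$ and functions $F_1,F_2$ such that
\[
C_{X\setminus D}=F_1\quad\text{and}\quad C_D=F_2\qquad\text{for every nonempty union $D$ of the $Z_q$.}
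\]
Put $F_3=C_\varnothing$. Since $Z_2\subseteq X\setminus Z_1$, we have $F_1\le F_2\le F_3$. By \eqref{E:antitone}, condition (a) implies $F_2=F_3$, condition (b) implies that $F_1$ is decisive, and condition (c) implies $F_1=F_2=F_3$.

\emph{Step 2: simplifying the three functions.} For $q\in[3]$ let $Q_q=\{x:F_q(\{x\})=\{x\}\}$. By (H), $F_q(E)\subseteq Q_q$ for all $E$. By (O), $F_q(E)\ne\varnothing$ whenever $E$ meets $Q_q$. With $Q_0=\varnothing$ we have $Q_0\subseteq Q_1\subseteq Q_2\subseteq Q_3=[k]$. Choose $e\in\{0,1,2\}$ with $|Q_{e+1}\setminus Q_e|\ge m^8$. If $F_1$ is decisive, then $e=0$.

Restrict the three functions to subsets of $R=[k]\setminus Q_e$. Take their quotients by a map $R\to[m^8]$ that sends $Q_{e+1}\setminus Q_e$ onto $[m^8]$. The functions $F_q$ with $q\le e$ become $G_0$, and the others become decisive. Now apply Lemma \ref{L:three} to the three functions in turn, passing to $m^4$, $m^2$ and $m$ points. At each stage the same surjection is applied to all three, and it is arbitrary if the function being treated is $G_0$. By Remark \ref{R:closed}, we obtain a surjection $\sigma:R\to[m]$ under which the restrictions of $F_1,F_2,F_3$ become $G_i\le G_j\le G_l$, each for some linear order on $[m]$.

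The number $\sum_E|G_q(E)|$ does not depend on the order, and it increases strictly with $q$ because $m\ge3$. Hence $i\le j\le l$, and two of the three functions are equal exactly when their indices are. If $G_1$ for one order lies below $G_2$ for another, the two orders have the same least element, which is all that $G_2$ depends on. So a single order serves for all three functions. After relabelling it is the usual order of $[m]$. We have $l\ge1$, and by Step 1 the indices obey the constraints stated in the lemma.

\emph{Step 3: obtaining the pattern.} Let $h\in A^*\subseteq[m]$. Define a surjection $\lambda:\Omega\to[m]$ as follows. Send $Z_q$ to $q$ for each $q\in A^*$. Send each $y\in\pi^{-1}R$ to $\sigma(\pi(y))$. Send all remaining points to $h$.

Let $E\subseteq[m]$ and $P=X\cap\lambda^{-1}E$. Then $\lambda^{-1}E=P\cup\pi^{-1}E^+$, where $E^+=\sigma^{-1}E$ if $h\notin E$, and $E^+=\sigma^{-1}E\cup Q_e$ if $h\in E$. The points of $X$ selected from $\lambda^{-1}E$ lie in $P$, and by (H) they include all base points in $P$. Their image is therefore $A^*\cap E$. The selected points of $Y$ have the colours $C_P(E^+)$, and there are four cases.
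\begin{itemize}[itemsep=0pt]
\item If $A^*\subseteq E$, then $P=X$ and no point of $Y$ is selected.
\item If $h\in E$ and $A^*\nsubseteq E$, then $X\setminus P$ is a nonempty union of the $Z_q$, so $C_P=F_1$. If $e=0$, the image is $G_i(E)$. If $e>0$, then $i=0$ and the selected colours lie in $Q_e$, so the image is contained in $\{h\}\subseteq A^*\cap E$.
\item If $h\notin E$ and $A^*\cap E\ne\varnothing$, then $P$ is a nonempty union of the $Z_q$. So $C_P=F_2$ and the image is $G_j(E)$.
\item If $A^*\cap E=\varnothing$, then $P=\varnothing$ and the image is $G_l(E)$.
\end{itemize}
Thus the quotient by $\lambda$ is \eqref{E:pattern} with parameters $A^*$ and $h$. By Lemma \ref{L:quotient}, all members of $(i,j,l)$ on $m$ points satisfy $\Gamma$.

Some pattern arises in this way for infinitely many $m$. Each of its members is a quotient of a member of any larger size: append new points outside $A$ at the end of the order and map them anywhere. Hence $\Gamma$ is valid on that pattern.
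\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{L:monotone}}]
Let $d$ be the number of choice functions on $[k]$, and let $m=z^d$. Choose a colouring $\kappa:W\to[2k]$ and worlds $w_1,\dots,w_m\in U$, all uniformly and independently. Put $X=\{w_1,\dots,w_m\}$ and $Y=W\setminus X$. Below, $o(1)$ denotes a quantity that tends to $0$ as $|U|\to\infty$, at a rate depending only on $k$ and $z$. With probability $1-o(1)$, the $w_q$ are distinct and $\kappa$ takes all its values on $Y$.

Suppose that a uniform colouring is altered by giving a prescribed colour to one random world of $U$. Relative to the uniform distribution, the new distribution has density $2k\nu/|U|$, where $\nu$ counts the worlds of $U$ with that colour. This density has mean $1$ and variance $(2k-1)/|U|$. So the total variation distance from uniform is at most $\sqrt{2k/|U|}$. Applying the same random alteration to two distributions does not increase their distance. After at most $m$ independent alterations the distance is therefore at most $m\sqrt{2k/|U|}=o(1)$.

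Fix a nonempty $J\subseteq[m]$, a set $E\subseteq[2k]$ and distinct colours $x,y\in E$. Put
\[
B=\{w_q:q\in J\},\qquad P=\{w_q:q\notin J\},\qquad M=Y\cap\kappa^{-1}E.
\]
Call a colouring $\xi$ of $W$ \emph{good} if $C^B(\xi^{-1}E\setminus B)$ contains a world with $\xi$-colour $x$. Let $\kappa^x$ and $\kappa^y$ arise from $\kappa$ by giving all of $P$ the colour $x$ and the colour $y$, respectively. When the $w_q$ are distinct, $\xi^{-1}E\setminus B=P\cup M$ for both colourings, and
\[
\kappa^y\text{ is good}\ \Rightarrow\ x\in\kappa\big(C^B(P\cup M)\cap Y\big)\ \Rightarrow\ x\in\kappa\big(C^B(M)\big)\ \Rightarrow\ \kappa^x\text{ is good}.
\]
The first implication holds because $x\ne y$, and the second by (H). For the third, either $C^B(P\cup M)$ meets $P$, or it equals $C^B(M)$ by (O).

Conditionally on $(w_q)_{q\in J}$, both $\kappa^x$ and $\kappa^y$ are within $o(1)$ of uniform. So the first and last statements have the same probability up to $o(1)$, and with probability $1-o(1)$ all four have the same truth value. The number of choices of $J,E,x,y$ is bounded. For large $|U|$ we can therefore fix an outcome in which this agreement holds for all of them, the $w_q$ are distinct, and $\kappa$ takes all its values on $Y$.

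Define $\pi:Y\to[k]$ by $\pi(w)=\lceil\kappa(w)/2\rceil$. A nonempty set of $\pi$-colours corresponds to at least two $\kappa$-colours, so
\[
C^B_{X\setminus B}=C^B_\varnothing\qquad\text{for every nonempty }B\subseteq X.
\]
By hypothesis, the map $B\mapsto C^B_\varnothing$ is order-preserving. Lemma \ref{L:split} gives disjoint nonempty sets $B_1,\dots,B_z\subseteq X$, with union $A$, such that $C^{B_q}_\varnothing=C^A_\varnothing$ for every $q$. Then
\[
C^A_\varnothing\ \ge\ C^A_{X\setminus B_q}\ \ge\ C^{B_q}_{X\setminus B_q}\ =\ C^{B_q}_\varnothing\ =\ C^A_\varnothing.
\]
Take the quotient of $C^A$ that collapses each $B_q$ to a point and leaves the other worlds alone. It is a $\Gamma$-function. Together with $Y$ and $\pi$, the $z$ new points form a configuration satisfying (c).
\end{proof}

We now prepare for Lemma \ref{L:count}. Fix a $\Gamma$-model with $\tau$ doxastically possible types. For each nonempty $A\subseteq W$ choose a state $s$ with $\sem{K_s}=A$. Let $T_A$ be the set of types in $\mathcal B(s)$, and let $C^A$ be the function at $s$.

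A \emph{run} of a decisive function $g$ on $W$ is an enumeration $x_1,\dots,x_N$ of $W$ with $x_q\in g(W\setminus\{x_1,\dots,x_{q-1}\})$. For each type $(w,g)$ fix a run of $g$ that begins with $w$. If the type is in $T_A$, this is also a run of $C^A$, by \eqref{E:union}.

Given $k$ and a number $r$, consider the layers $L_1,L_2,\dots$ of the restriction of $C^A$ to subsets of $W\setminus A$. Call $A$ \emph{thin} if each of the first $k$ layers has fewer than $r$ elements, and \emph{thick} otherwise. For thin $A$, the \emph{layer colouring} of $Y=W\setminus A$ sends $L_q$ to $\min(q,k)$.

\begin{lemma}
\label{L:run}
Let $I$ be an initial segment of a run of $C=C^A$.
\begin{enumerate}[label=(\Alph*)]
\item Let $\pi$ colour a set $Y\subseteq W\setminus A$. If $I$ contains all $k$ colours and misses $P\subseteq W\setminus Y$, then $C_P$ is decisive.
\item If $A$ is thin and $|I\setminus A|\ge kr$, then the layer colouring is surjective and $C_{A\setminus I}=C_\varnothing=G_1$.
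\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that $I$ misses $P$ and meets $\pi^{-1}E$. The first term of the run in $P\cup\pi^{-1}E$ then lies in $I\cap\pi^{-1}E$, and by (H) it is selected from $P\cup\pi^{-1}E$. This proves (A).

In (B) the first $k$ layers are nonempty, and $C_\varnothing=G_1$ as in Lemma \ref{L:three}. Let $P=A\setminus I$. Fewer than $kr$ worlds have a colour below $k$, so $I$ contains the colour $k$. If $I$ missed a colour $q<k$, the preceding observation would give $k\in C_P(\{q,k\})\subseteq C_\varnothing(\{q,k\})=\{q\}$. Thus $I$ contains every colour and $C_P$ is decisive. Since $C_P\le G_1$, the two are equal.
\end{proof}

For thick $A$, take the first layer with at least $r$ elements. Let $Y_A$ consist of $r$ of its elements, and let $D_A$ be the union of the earlier layers, so that $|D_A|<kr$. For each $y\in Y_A$, use \eqref{E:union} to choose a type $\theta_{A,y}\in T_A$ whose function selects $y$ from $W\setminus(A\cup D_A)$. When two belief sets share a type, its choices count for both. Hence, for thick $A,A'$ and $y\in Y_A\cap Y_{A'}$,
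\begin{equation}
\label{E:share}
D_A=D_{A'}\text{ and }\theta_{A,y}=\theta_{A',y}\quad\text{imply}\quad y\in C^A\big(W\setminus(A'\cup D_A)\big).
\end{equation}
We also use the fact that $W$ has at most $(N+1)^b$ subsets of size at most $b$. In both parts of Lemma \ref{L:count} it suffices to consider large $N$.

\begin{proof}[\textbf{Proof of Lemma \ref{L:count}(A)}]
Put
\[
d=\big\lceil N^{z/(z+1)}\big\rceil,\qquad r=\Big\lceil k\tbinom Nz\big/\tbinom dz\Big\rceil=O\big(N^{z/(z+1)}\big).
\]
In this proof all sets $A$ and $A'$ have size $N/2$. We count the thin and the thick sets separately.

Let $A$ be thin. Pick a type in $T_A$, and let $I$ be the shortest initial segment of its run with $|I\setminus A|=kr$. We must have $|A\setminus I|<z$, since otherwise Lemma \ref{L:run}(B) gives a configuration satisfying (a) with $Z=A\setminus I$. The set $A$ is determined by the type, the length of $I$, and the sets $I\setminus A$ and $A\setminus I$. So there are at most $\tau(N+1)^{kr+z}$ thin sets.

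For thick $A$ and $y\in Y_A$, say that $A$ bears the \emph{label} $(D_A,Y_A,y,\theta_{A,y})$. There are at most $\tau(N+1)^{kr+r+1}$ labels. We claim that every thick $A$ bears a label such that $|A\setminus A'|<d$ for all $A'$ bearing that label.

Suppose not. For each $y\in Y_A$ choose $A_y$ bearing the label $(D_A,Y_A,y,\theta_{A,y})$, with $|A\setminus A_y|\ge d$. Each of the $r$ sets $A\setminus A_y$ has at least $\binom dz$ subsets of size $z$. By the choice of $r$, some $z$-element set $Z$ lies in $A\setminus A_y$ for all $y$ in a $k$-element set $Y\subseteq Y_A$. For these $y$ the set $Y\cup Z$ misses $A_y\cup D_A$, because $Y_A=Y_{A_y}$ and $D_A$ misses $A\cup Y_A$. By \eqref{E:share} and (H), $Y\subseteq C^A(Y\cup Z)$. Colouring $Y$ bijectively, we get $C^A_Z=G_3=C^A_\varnothing$. This configuration satisfies (a), a contradiction that proves the claim.

For each label fix one set $A'$ that bears it. By the claim, every thick $A$ is determined by a label and a symmetric difference $A\mathbin{\triangle}A'$ of size less than $2d$. Altogether
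\[
\binom N{N/2}\le\tau(N+1)^{kr+z}+\tau(N+1)^{kr+r+1+2d}.
\]
Since $\binom N{N/2}\ge2^N/(N+1)$, the bound follows.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{L:count}(B)}]
Put $r=k$, $m=k^2+3k+z$ and $b=k^2+k+mk$. Suppose that $\tau\le N^2/(2bm^2)$. For large $N$ we construct a configuration satisfying (a) and (b).

The \emph{head} of a type is the set of the $b$ terms that follow the first term of its run. Call a pair $(w,w')$ \emph{close} if $w'$ is in the head of a doxastically possible type with world $w$. There are at most $b\tau$ close pairs. Each lies in at most a fraction $m^2/N^2$ of the $m$-element sets. So at least half of these sets contain no close pair, and we call those \emph{sparse}.

Let $A$ be sparse and $a\in A$. By \eqref{E:union}, $T_A$ contains a type with world $a$. Let $H_a$ be its head. Then $H_a$ misses $A$, and $\{a\}\cup H_a$ is an initial segment of a run of $C^A$.

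If some sparse $A$ is thin, Lemma \ref{L:run}(B) gives $C^A_{A\setminus\{a\}}=C^A_\varnothing=G_1$ for every $a\in A$. Then (a) and (b) hold for the layer colouring, with $Z$ obtained by deleting one point from $A$. So assume that all sparse sets are thick.

The data $(D_A,Y_A,(\theta_{A,y})_{y\in Y_A})$ take at most $(N+1)^{k^2+k}\tau^k\le(N+1)^{m-z}$ values. Hence at least a constant times $N^z$ sparse sets share the same data. For each $A$, only $O(N^{z-1})$ sets $A'$ of size $m$ have $|A\setminus A'|<z$. Choosing greedily, we find at least a constant times $N$ sparse sets with the same data and with $|A\setminus A'|\ge z$ for any two of them.

The sunflower lemma \cite{ER60} says that among more than $m!(p-1)^m$ sets of size $m$ there are $p$ whose pairwise intersections all coincide. Apply it with $p=mb+2$, and let $A$ be one of the resulting sets. The differences $A'\setminus A$ for the other $mb+1$ sets are pairwise disjoint. So one of these sets $A'$ misses $\bigcup_{a\in A}H_a$. Put $Z=A\setminus A'$ and $C=C^A$. Then $|Z|\ge z$, and \eqref{E:share} gives
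\begin{equation}
\label{E:layer}
Y_A\subseteq C\big(W\setminus(A'\cup D_A)\big).
\end{equation}
In particular $Z\ne A$, since otherwise the right side would be $A$.

By the choice of $b$, there are pairwise disjoint $k$-element sets $H'_a\subseteq H_a\setminus(D_A\cup Y_A)$ for $a\in A$. Let $Y=W\setminus(A\cup A')$ if $D_A=\varnothing$, and $Y=W\setminus A$ otherwise. Colour $Y_A$ and each $H'_a$ bijectively with $[k]$, and give the rest of $Y$ the colour $1$. By Lemma \ref{L:run}(A), $C_{X\setminus\{a\}}$ is decisive for every $a\in A$. This gives (b). Taking $a\in A\setminus Z$ and using \eqref{E:antitone}, we see that $C_Z$ is decisive too.

To verify (a), let $E\subseteq[k]$. If $D_A=\varnothing$ or $1\notin E$, then $Z\cup\pi^{-1}E$ misses $A'\cup D_A$. By \eqref{E:layer} and (H), $C_Z(E)=E$, and hence $C_\varnothing(E)=E$. If $D_A\ne\varnothing$ and $1\in E$, then $\pi^{-1}E$ contains the first layer, which has colour $1$. So $C_\varnothing(E)=\{1\}$. Since $C_Z$ is decisive and $C_Z\le C_\varnothing$, we also have $C_Z(E)=\{1\}$. Thus $C_Z=C_\varnothing$.
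\end{proof}

\end{document}
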